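# The complexity of the mixed gradient–tensor oracle for min-min problems: a geometric-mean law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a jointly convex function of two groups of variables with a mixed oracle. In the outer group the gradient is Hölder continuous with exponent $\nu\in[0,1]$, so the function may be nonsmooth there. In the inner group the function is smooth of order $p>1$. No bound is imposed on the inner Hessian or on the mixed derivatives. Outer gradients, inner gradients and inner tensors are counted separately.

We prove upper and lower bounds for randomized methods. For $p\le3$, where the tensor is a Hessian, they determine the trade-off between the three counts up to logarithms. For larger $p$ they determine the optimal numbers of outer and inner calls. Tensors are needed no more often than for the inner problem alone, and in many cases polylogarithmically many suffice. The interaction between the groups is paid for in inner gradients. Its price includes a weighted geometric mean of the two single-group complexities, and no method can avoid this term.

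**Keywords:** min-min problem, mixed oracle, tensor methods, lazy Hessians, Hölder smoothness, lower bounds.

## 1. Introduction

The oracle complexity of the main unstructured classes of convex problems is known. A $\nu$-Hölder gradient gives $\varepsilon^{-2/(1+3\nu)}$ calls [5, 6], and a Lipschitz $p$-th derivative gives $\varepsilon^{-2/(3p+1)}$ calls [9, 10]. Much less is known when different variables belong to different classes. This situation is described by the min-min problem
$$
\min_{x\in Q_x}\ \min_{y\in Q_y}F(x,y),\tag{1}
$$
where $F$ is jointly convex, $Q_x\subset\mathbb R^m$ and $Q_y\subset\mathbb R^n$.

The mixed oracles of [2, 3] solve an inner problem at each step of an outer method. Ostroukhov [1] used tensor methods [7] for the inner problem, including Nesterov's superfast method [8], which exploits third-order smoothness with Hessians only. His bounds are products of an outer and an inner complexity. He proposed the study of Hölder conditions and noted that lower bounds were missing.

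For two smooth, strongly convex groups with gradient oracles, Kovalev, Gasnikov and Malinovsky [4] showed that each oracle need only be called as often as its own group requires. For a single group, one Hessian can serve for many steps [11]. Zhang, Chen, Liu and Zhang [12] found the near-optimal rate of such lazy methods when the Hessian is Lipschitz. These results do not determine the cost of (1) with a tensor oracle. The bound of [4] depends polynomially on the size of the inner Hessian. The lazy methods assume that the Hessian changes slowly, whereas in (1) nothing is assumed about its dependence on $x$.

Let $M$ and $L$ be the smoothness constants in $x$ and $y$, and let $R_x,R_y$ bound the diameters of the sets. Put
$$
A=MR_x^{1+\nu},\qquad B=LR_y^{p+1},\qquad \vartheta=\frac{p-1}{p-\nu}.
$$
For $N_x$ outer gradients, $N_y$ inner gradients and $K\le\min\{N_x,N_y\}$ inner tensors, define
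$$
\mathcal E_\gamma=\frac{A}{N_x^{(1+3\nu)/2}}+\frac{A+A^{\vartheta}B^{1-\vartheta}}{N_y^{2}}+\frac{B}{N_y^{(3p+1)/2}}\Big(\frac{N_y}{K}\Big)^{\gamma}.\tag{2}
$$
We prove that **for $1<p\le3$ the best attainable error is $\mathcal E_{(p-1)/2}$**, up to constants and logarithmic factors in the budgets. For $p\ge4$ it lies between $\mathcal E_{(p-1)/2}$ and $\mathcal E_{3(p-1)/2}$. These two quantities have the same order whenever $K\ge\min\{N_y,(B/A)^{2/(3(p-\nu))}\}$.

For example, take a nonsmooth outer group, $p=3$, and fixed $A,B$. A nested scheme computes Hessians at each of its $\varepsilon^{-2}$ outer steps. Our method uses $\tilde O(\varepsilon^{-2})$ outer subgradients, $\tilde O(\varepsilon^{-1/2})$ inner gradients and polylogarithmically many Hessians. The term $A^\vartheta B^{1-\vartheta}$ shows that for $\nu<1$ the number of inner calls is in general neither the sum nor the product of the two separate complexities.

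The upper bound rests on two consequences of joint convexity. The inner Hessian cannot be large in the direction of the solution, and a tensor computed at one point controls the inner curvature at points with other values of $x$. To use the second fact we average the objective along rays. The idea of stabilizing Hessians by an extrapolated objective comes from [12].

Section 2 gives the definitions. Section 3 describes two auxiliary algorithms. Section 4 contains the upper and lower bounds and compares them with earlier results. Section 5 lists what remains open.

## 2. Notation and definitions

The function $F:\mathbb R^m\times\mathbb R^n\to\mathbb R$ is convex. The sets $Q_x,Q_y$ are convex and compact, and $Q=Q_x\times Q_y$. We write $z=(x,y)$. The *gap* of a point is its objective value minus the minimum. The order $p$ is a real number in $(1,3]$ or an integer $p\ge4$. Constants $C,c,C_1,\dots$ depend only on $p$ and $\nu$.

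We denote by $\nabla_xF(x,y)$ a fixed subgradient of $F(\cdot,y)$. Every partial subgradient extends to a joint one, and $F$ will be differentiable in $y$. Hence $(\nabla_xF,\nabla_yF)$ is a joint subgradient.

**Definition 1.** $F$ is $(M,\nu)$-smooth in $x$ if, for $(x,y)\in Q$ and $\|h\|\le R_x$,
$$
F(x+h,y)\le F(x,y)+\langle\nabla_xF(x,y),h\rangle+M\|h\|^{1+\nu}.
$$

**Definition 2.** $F$ is $(L,p)$-smooth in $y$ if the following holds for every $x\in Q_x$. For $p\ge4$, the derivative $\nabla_y^pF(x,\cdot)$ is $L$-Lipschitz. For $p\le3$, the function $F(x,\cdot)$ is $C^2$ and, for all $y,v$,
$$
\|\nabla_y^2F(x,y+v)+\nabla_y^2F(x,y-v)-2\nabla_y^2F(x,y)\|\le L\|v\|^{p-1}.\tag{3}
$$

A Lipschitz or Hölder second or third derivative implies (3) with the corresponding $p$. Integrating (3) twice gives
$$
\big|F(x,y+v)+F(x,y-v)-2F(x,y)-\nabla_y^2F(x,y)[v]^2\big|\le L\|v\|^{p+1}.\tag{4}
$$
For every admissible $p$ we have the implication
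$$
0\le F(x,y+sv)\le T\ \text{ for }|s|\le1\quad\Longrightarrow\quad\nabla_y^2F(x,y)[v]^2\le C(T+L\|v\|^{p+1}).\tag{5}
$$
For $p\le3$ this follows from (4). For $p\ge4$ it follows from Taylor's formula, because the coefficients of a polynomial of degree $p$ are bounded by $C$ times its maximum modulus on $[0,1]$. Both definitions are unaffected by adding an affine function.

**Definition 3.** Every call of the *mixed oracle* is made at a point of $Q$ and returns the value of $F$. In addition:

- an *outer call* returns $\nabla_xF$;
- an *inner call* returns $\nabla_yF$;
- a *tensor call* returns the derivatives in $y$ up to order $2$ if $p\le3$, and up to order $p$ if $p\ge4$.

Only oracle calls are counted.

**Definition 4.** A *normalized problem with parameters $(a,b)$* is a problem of the form (1) in which $R_x=R_y=1$, $M=a$, $L=b$, and the origin is feasible and has gap at most $1$.

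Suppose a point with gap at most $\Delta$ is known. Shifting and scaling then turn (1) into a normalized problem with parameters $(A/\Delta,B/\Delta)$. We put
$$
\Lambda(a,b)=\begin{cases}1+a+a^\vartheta b^{1-\vartheta}+b^{2/(p+1)},&p\le3,\\ 1+a+b,&p\ge4.\end{cases}
$$
Since $1-\vartheta\le2/(p+1)$, we have $\Lambda(1+a,1+b)\le C\Lambda(a,b)$. Also $\Lambda(sa,sb)\le s\Lambda(a,b)$ for $s\ge1$.

## 3. Algorithms used

### 3.1. Accelerated two-block method

The following is a version of accelerated coordinate descent with non-uniform sampling [13, 14]. We include a proof because we need smoothness only on a sublevel set and only up to an additive error.

Let $G$ be convex, and let $Z=Z_x\times Z_y$ be a convex compact set containing $0$. Equip the blocks with Euclidean norms $|\cdot|_x,|\cdot|_y$, and write $|z|^2=|x|_x^2+|y|_y^2$.

**Algorithm 1.** Given $T_x,T_y\ge1$, set $\theta=1/(T_x+T_y)$ and $z=w=0$. Repeat $\lceil96/\theta\rceil$ times:

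1. Set $u=(1-\theta)z+\theta w$. Draw $i\in\{x,y\}$ with probability $\theta T_i$.
2. Set $w_i^+=\arg\min_{v\in Z_i}\{\langle\nabla_iG(u),v\rangle/T_i+\tfrac12|v-w_i|_i^2\}$. Leave the other block of $w$ unchanged.
3. Set $z\leftarrow u+(w^+-w)/T_i$ and $w\leftarrow w^+$.

**Theorem 1.** All points of Algorithm 1 belong to $Z$. Suppose that $G\ge0$ on $Z$, that $G(0)\le2$, and that $z^*\in Z$ satisfies $|z^*|^2\le2$. Suppose also that whenever $z,w\in Z$ and $G(z)\le6$, the point $u=(1-\theta)z+\theta w$ satisfies
$$
G\Big(u+\frac{\delta}{T_i}\Big)\le G(u)+\frac{\langle\nabla_iG(u),\delta\rangle}{T_i}+\frac12|\delta|_i^2+\frac1{32T_i}\tag{6}
$$
for both blocks $i$ and all $\delta\in Z_i-Z_i$. Then, with probability at least $1/2$, some iterate satisfies $G(z)\le G(z^*)+1/8$.

*Proof.* We claim that $z_i\in T_i^{-1}w_i+(1-T_i^{-1})Z_i$ at all times. This set is convex and contains $w_i$, so it contains $u_i$. Step 3 therefore preserves the claim, and feasibility follows.

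Let $V(w)=\frac12|w-z^*|^2$ and $\delta=w_i^+-w_i$. The optimality condition in step 2 gives
$$
\langle\nabla_iG(u),\delta\rangle/T_i+\tfrac12|\delta|_i^2\le\langle\nabla_iG(u),z_i^*-w_i\rangle/T_i+V(w)-V(w^+).
$$
If $G(z)\le6$, we combine this with (6) and average over $i$:
$$
\begin{aligned}
\mathbb E[G(z^+)+V(w^+)]&\le G(u)+\theta\langle\nabla G(u),z^*-w\rangle+V(w)+\theta/16\\
&\le(1-\theta)G(z)+\theta G(z^*)+V(w)+\theta/16.
\end{aligned}
$$
Stop the process when $G(z)>6$ or $G(z)\le G(z^*)+1/8$. Up to this time, $G(z_t)+V(w_t)+\theta t/16$ is a nonnegative supermartingale, and it starts at a value at most $3$. If the conclusion fails, its final value is at least $6$. Markov's inequality completes the proof. ∎

### 3.2. Multilevel estimator

We also need a nearly unbiased estimate of a function of a minimizer. The standard tool is randomized multilevel sampling, used for this purpose in [15].

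**Proposition 1.** Let $\chi$ be a $C$-Lipschitz map with $\|\chi\|\le1$. Let $h_0,\dots,h_I$ be random points with $\|h_j-\hat h\|^2\le2^{-j}$, where $I\ge1$. Independently draw $\iota\ge1$ with $\mathbb P(\iota=j)=2^{-j}$. Put
$$
\hat\chi=\chi(h_0)+2^\iota\big(\chi(h_\iota)-\chi(h_{\iota-1})\big)\mathbf 1\{\iota\le I\}.
$$
Then $\|\mathbb E\hat\chi-\chi(\hat h)\|\le C2^{-I/2}$ and $\mathbb E\|\hat\chi\|^2\le CI$. If $h_0,\dots,h_j$ can be computed at expected cost $2^j\mathcal C$, then $\hat\chi$ has expected cost at most $(I+1)\mathcal C$.

*Proof.* The expectation telescopes to $\mathbb E\chi(h_I)$. Level $j$ contributes at most $C\,2^{-j}4^j2^{-j}$ to the second moment and at most $2^{-j}2^j\mathcal C$ to the cost. ∎

## 4. Results obtained

We consider (1) under the following assumptions.

1. $F$ is convex, and $Q_x,Q_y$ are convex compact sets of diameters at most $R_x,R_y$.
2. $F$ is $(M,\nu)$-smooth in $x$ and $(L,p)$-smooth in $y$, with $M,L>0$.
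3. A feasible point with gap at most $\Delta_0$ is given.

The notation $\tilde O$ hides constants and powers of $\log(2+K+(A+B+\Delta_0)/\varepsilon)$. For a normalized problem it hides constants and powers of the logarithms of its parameters and of the integer $k$ below.

### 4.1. Inner problem: what one tensor provides

Consider a normalized problem $\min_{X\times Y}\Phi$ with parameters $(a,b)$ and minimizer $z^*=(x^*,y^*)$. Write $\Lambda=\Lambda(a,b)$. Choose a subgradient $g^*$ at $z^*$ with $\langle g^*,z-z^*\rangle\ge0$ on $X\times Y$. For the analysis, define
$$
D(z)=\Phi(z)-\Phi^*-\langle g^*,z-z^*\rangle .
$$
This function is nonnegative everywhere, and $D\le\Phi-\Phi^*$ on $X\times Y$. By convexity, $D(tz^*)\le1$ for $t\in[0,1]$.

We apply Definition 1 with the steps $\pm h$, add the two inequalities, and discard one nonnegative value of $D$. At the points $0$ and $tz^*$ this gives
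$$
D(h,0)\le2+2a\|h\|^{1+\nu}\quad(\|h\|\le1),\qquad D(0,ty^*)\le2+2at^{1+\nu}\quad(0\le t\le1).\tag{7}
$$

Make one tensor call at the origin, and put
$$
H=\nabla_y^2\Phi(0),\qquad\|v\|_W^2=H[v]^2+\Lambda\|v\|^2,\qquad\mu(v)=\|v\|_W+\Lambda^{1/4}.
$$

**Proposition 2.** From this call one can construct a convex compact set $Z_y\subset Y$ that contains $0$ and $y^*$ and has the following properties. For every $\delta\in Z_y-Z_y$ we have $\mu(\delta)\le C\sqrt\Lambda$, and the vector $e=\delta/\mu(\delta)$ satisfies
$$
b\|e\|^{p+1}\le1,\qquad D(0,se)\le C(1+|s|)^{p+1}\quad\text{for all }s\in\mathbb R.\tag{8}
$$

*Proof.* **Case $p\le3$.** Let $\psi(s)=\nabla_y^2\Phi(0,sy^*)[y^*]^2\ge0$. By (3),
$$
\psi(0)+\psi(2s)-2\psi(s)\le bs^{p-1}.
$$
Hence $\psi(s)\ge\frac12(\psi(0)-bt^{p-1})$ for $0\le s\le t\le1$. Using (7), we obtain
$$
\begin{aligned}
3+2at^{1+\nu}&\ge D(0)+D(0,ty^*)-2D(0,ty^*/2)\\
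&=\int_0^t\psi(s)\min\{s,t-s\}\,ds\ \ge\ \frac{t^2}8\big(\psi(0)-bt^{p-1}\big).
\end{aligned}
$$
Therefore
$$
H[y^*]^2\le24t^{-2}+16at^{\nu-1}+bt^{p-1}.\tag{9}
$$
For $t=\min\{1,\max\{b^{-1/(p+1)},(a/b)^{1/(p-\nu)}\}\}$, each term on the right is at most $C\Lambda$. So we may take
$$
Z_y=\{y\in Y:\|y\|_W^2\le C_1\Lambda\}.
$$
Since $\|e\|_W\le1$, we have $b\|e\|^{p+1}\le b\Lambda^{-(p+1)/2}\le1$. By (4),
$$
D(0,se)\le D(0,se)+D(0,-se)\le2+s^2+|s|^{p+1}.
$$

**Case $p\ge4$.** Write $\varphi_j(v)=\nabla_y^j\Phi(0)[v]^j/j!$ and
$$
\varphi(v)=\sum_{j=2}^p\varphi_j(v)+b\|v\|^{p+1}.
$$
The Taylor polynomial of a convex function with $b$-Lipschitz $p$-th derivative becomes convex after adding $\frac{\beta}{(p+1)!}\|v\|^{p+1}$ with $\beta\ge pb$ [7]. Thus $\varphi$ is convex. Moreover,
$$
\varphi(v)\ge\Phi(0,v)-\Phi(0)-\langle\nabla_y\Phi(0),v\rangle\ge0.
$$

By (7), the Taylor polynomial of $s\mapsto D(0,sy^*)$ is bounded by $C\Lambda$ on $[0,1]$. So are its coefficients, and hence $\varphi(y^*)\le C_1\Lambda$. Take
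$$
Z_y=\{y\in Y:\varphi(y)\le C_1\Lambda\}.
$$
The same bound on coefficients shows that $\varphi(v)\le C\Lambda$ and $\|v\|\le1$ imply $|\varphi_j(v)|\le C\Lambda$ for all $j$. In particular, $\varphi(-y)\le C\Lambda$ for $y\in Z_y$. By convexity $\varphi(\delta/2)\le C\Lambda$, so $|\varphi_j(\delta)|\le C\Lambda$.

This gives $\mu(\delta)\le C\sqrt\Lambda$. Since $\mu(\delta)\ge\Lambda^{1/4}$, it also gives $|\varphi_j(e)|\le C$ for $j\ge4$ and $b\|e\|^{p+1}\le1$. Furthermore, $\varphi_2(e)\le1$. Finally,
$$
D(0,se)\le2D(0)+\varphi(se)+\varphi(-se),
$$
and the cubic terms cancel in this sum. This proves (8). ∎

Next we transfer this information to other points. Let
$$
J=1+\Big\lceil\tfrac{p+1}2\log_2\Lambda\Big\rceil,\qquad t_j=\frac14+\frac j{4J}\quad(0\le j\le J),
$$
and define
$$
G(z)=\sum_{j=0}^{J-1}2^{-j}\big(\Phi(t_jz)-\Phi^*\big),\qquad Z=X\times Z_y.
$$
The unknown constant $\Phi^*$ does not affect the gradients of $G$.

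**Proposition 3.** There is a constant $c>0$ with the following property. Let $0<\theta\le\min\{1/(3J),\,c/\sqrt\Lambda,\,a^{-1/(1+\nu)}\}$. Let $z,w\in Z$ and $u=(1-\theta)z+\theta w$, and let $e$ be as in Proposition 2. Then, for $|s|\le1$,
$$
\nabla_y^2G\big(u+(0,se)\big)[e]^2\le C\big(G(z)+J^{p+1}\big).
$$

*Proof.* Let $\alpha=1/(6J)$ and $|s'|\le2$. For $j<J$ we have the convex combination
$$
t_ju+(0,s'e)=(1-3\alpha)z'+\alpha\Big(\frac{t_j\theta w_x}\alpha,0\Big)+\alpha\Big(0,\frac{t_j\theta w_y}\alpha\Big)+\alpha\Big(0,\frac{s'e}\alpha\Big),
$$
where $z'=\frac{t_j(1-\theta)}{1-3\alpha}z$.

Since $3\alpha t_{j+1}\le1/(4J)$, the point $z'$ lies on the segment $[0,t_{j+1}z]$. Hence $D(z')\le1+D(t_{j+1}z)$. At the second point, $D\le CJ^2$ by (7). At the last two points, $D\le CJ^{p+1}$ by (8), because $\theta\mu(w_y)\le1$ for small $c$. Thus
$$
0\le D\big(t_ju+(0,s'e)\big)\le D(t_{j+1}z)+CJ^{p+1}.
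$$
By (5) and (8),
$$
\nabla_y^2\Phi\big(t_j(u+(0,se))\big)[e]^2\le C\big(D(t_{j+1}z)+J^{p+1}\big).
$$
We sum these inequalities with the weights $2^{-j}t_j^2$, using
$$
\sum_{j<J}2^{-j}D(t_{j+1}z)\le2G(z)+2^{1-J}D(z/2).
$$
By (7) and (8), $D(z/2)\le\frac12D(z_x,0)+\frac12D(0,z_y)\le C\Lambda^{(p+1)/2}\le C2^J$. This proves the claim. ∎

**Theorem 2.** For a normalized problem, one can find a feasible point that is no worse than the origin and has gap at most $7/8$ with probability at least $1/2$. This takes one tensor call and, in expectation, $\tilde O(1+a^{2/(1+3\nu)})$ outer calls and $\tilde O(\sqrt{\Lambda(a,b)})$ inner calls.

*Proof.* Apply Algorithm 1 to $G$ on $Z$ with
$$
|h|_x=\tfrac14\|h\|,\qquad|v|_y=\frac{\|v\|_W}{C_2\sqrt\Lambda},\qquad T_x=1+(32a)^{2/(1+3\nu)},\qquad T_y=C_3J^{p+1}\sqrt\Lambda.
$$
Choose $C_2$ so that $|y^*|_y\le1$, and then choose $C_3$ large. The resulting $\theta$ satisfies the conditions of Proposition 3, since $1+\nu\ge(1+3\nu)/2$.

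We verify (6). The function $G$ is $(a,\nu)$-smooth in $x$. For the outer block, the error of the linear model is therefore at most
$$
a\Big(\frac{\|\delta\|}{T_x}\Big)^{1+\nu}=aT_x^{-(1+3\nu)/2}\,\|\delta\|^{1+\nu}\,T_x^{-(1-\nu)/2}\le\frac1{32}\Big(\|\delta\|^2+\frac1{T_x}\Big).
$$
For the inner block, $\delta/T_y=se$ with $s=\mu(\delta)/T_y\le1$. By Proposition 3 and $G(z)\le6$, the error is at most
$$
CJ^{p+1}\,\frac{\|\delta\|_W^2+\sqrt\Lambda}{T_y^2}\le\frac12|\delta|_y^2+\frac1{32T_y}.
$$

Let $\sigma=\sum_{j<J}2^{-j}\in[1,2)$. Then $G(0)\le\sigma$. Since $t_j\ge1/4$, we also have $G(z^*)\le\frac34\sigma$. By Theorem 1, with probability at least $1/2$ some iterate has $G(z)\le\frac78\sigma$. In that case one of the points $t_jz$ has gap at most $7/8$.

We return the best of the points $t_jz$ over all iterates, including the initial one. An iteration that draws block $i$ needs $O(J)$ calls of that block's oracle, including the calls for these values. The expected number of such iterations is $O(T_i)$. ∎

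The returned point is never worse than the starting point. So $O(\log(1/\sigma'))$ repetitions reduce the failure probability to any prescribed $\sigma'$.

### 4.2. Outer problem: using several tensors

We now use an accelerated proximal scheme in the spirit of [16]. Its subproblems are solved by Theorem 2.

**Theorem 3.** Consider a normalized problem with parameters $(a,b)$. For an integer $k\ge1$, put
$$
a'=ak^{-(1+3\nu)/2},\qquad b'=bk^{-(3p+1)/2}.
$$
One can find a feasible point that is no worse than the origin and has gap at most $1/2$ with probability at least $1/2$. In expectation this takes $\tilde O(k)$ tensor calls, $\tilde O(k+a^{2/(1+3\nu)})$ outer calls and $\tilde O(k\sqrt{\Lambda(a',b')})$ inner calls.

*Proof.* Denote the objective by $F$ and the feasible set by $Q$. Define
$$
\omega(h)=\tfrac12\|h\|^2+\|h_y\|^{p+1},\qquad\chi(h)=\frac{\nabla\omega(h)}{\max\{1,\|\nabla\omega(h)\|\}}.
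$$
We use two standard properties of the function $\|\cdot\|^{p+1}$. Its Bregman divergence at displacement $v$ is at least $2^{1-p}\|v\|^{p+1}$. It is also $(C,p)$-smooth, by homogeneity and smoothness away from zero. The map $\chi$ is $C$-Lipschitz, because
$$
\|\nabla^2\omega(h)\|\le C(1+\|h_y\|^{p-1})\le C\max\{1,\|\nabla\omega(h)\|\}.
$$

Given $z,w\in Q$, consider the subproblem
$$
\min_{h\in\sqrt k(Q-w)}\Phi(h),\qquad\Phi(h)=k\big[F(\zeta(h))-F(z)\big]+\omega(h),
$$
where $\zeta(h)=z+(w-z)/k+k^{-3/2}h$. For feasible $h$, the point $\zeta(h)$ lies in $Q$. Let $\hat h$ be the minimizer, and let $h_j$ denote a feasible point with gap at most $2^{-j-3}$. By strong convexity, $\|h_j-\hat h\|^2\le2^{-j}$.

**Algorithm 2.** Start with $z=w=0$, and repeat $\lceil C_4k\log(2k)\rceil$ times:

1. Compute $h_0$.
2. If $\Phi(h_0)\le-1/8$, set $z\leftarrow\zeta(h_0)$. This is a *descent step*.
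3. Otherwise, form $\hat\chi$ as in Proposition 1 with $I=\lceil C_5\log(2k)\rceil$. Replace $w$ by the projection of $w+\lambda\hat\chi$ onto $Q$. This is a *null step*.

The step size $\lambda$ is specified below.

*Number of steps.* Assume first that all the points $h_j$ have the required accuracy. A descent step decreases $F(z)$ by at least $1/(8k)$, so there are at most $8k$ such steps.

Consider a null step at which $F(z)-F^*>1/2$. Then $\Phi(\hat h)\ge-1/4$. Put $\bar h=\sqrt k(z^*-w)$. We have $\zeta(\bar h)=z+(z^*-z)/k$, so $k[F(\zeta(\bar h))-F(z)]\le-1/2$. Optimality of $\hat h$ and convexity of $F$ give
$$
\begin{aligned}
\langle\nabla\omega(\hat h),\bar h\rangle&\ge k\big[F(\zeta(\hat h))-F(\zeta(\bar h))\big]+\langle\nabla\omega(\hat h),\hat h\rangle\\
&\ge\tfrac14-\omega(\hat h)+\langle\nabla\omega(\hat h),\hat h\rangle\ \ge\ \tfrac14+\tfrac12\langle\nabla\omega(\hat h),\hat h\rangle.
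\end{aligned}
$$
Also $\|\nabla\omega(h)\|\le p+2+\langle\nabla\omega(h),h\rangle$. Hence, with $c_0=1/(4p+8)$,
$$
\langle\chi(\hat h),z^*-w\rangle\ge c_0/\sqrt k.
$$
Recall that $\|z^*-w\|\le\sqrt2$. For large $C_5$, Proposition 1 gives, conditionally on the past and on $h_0$,
$$
\mathbb E\langle\hat\chi,z^*-w\rangle\ge\frac{c_0}{2\sqrt k},\qquad\mathbb E\|\hat\chi\|^2\le\mathcal V:=CI.
$$
Take $\lambda=c_0/(2\mathcal V\sqrt k)$. Then the step decreases $\|w-z^*\|^2$ by at least $c_0^2/(4\mathcal Vk)$ in expectation. The expected number of steps before the gap reaches $1/2$ is therefore at most $Ck\log(2k)$. For large $C_4$, Algorithm 2 succeeds with probability at least $3/4$.

*Cost of the subproblems.* The first term of $\Phi$ is $(a',\nu)$-smooth in $h_x$ and $(b',p)$-smooth in $h_y$. The feasible point $\sqrt k(z-w)$ has gap at most $3k^{(p+1)/2}$, and we start there.

Suppose the current point has gap at most $\tau$. By the uniform convexity of $\omega$, it is within $\sqrt{2\tau}$ of $\hat h$ in the outer block and within $C\tau^{1/(p+1)}$ in the inner block. Intersect the two feasible blocks with these balls. The resulting sets have diameters at most
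$$
\rho_x=\min\{\sqrt k,\sqrt{8\tau}\},\qquad\rho_y=C\tau^{1/(p+1)}.
$$
After normalization, the parameters are at most
$$
\frac{a'\rho_x^{1+\nu}+\rho_x^2}{\tau}\le C\big(1+a'\tau^{-(1-\nu)/2}\big),\qquad\frac{(b'+C)\rho_y^{p+1}}\tau\le C(1+b').
$$
Theorem 2, repeated $O(\log2k)$ times, replaces $\tau$ by $7\tau/8$ with failure probability at most $(2k)^{-C_6}$.

The points $h_0,\dots,h_j$ require $O(j+\log2k)$ such reductions, all with $\tau\ge2^{-j-3}$. Since $(1-\nu)/(1+3\nu)\le1$, their expected cost is at most $2^j$ times
$$
\tilde O(1)\ \text{tensor calls},\qquad\tilde O\big(1+a'^{\,2/(1+3\nu)}\big)\ \text{outer calls},\qquad\tilde O\big(\sqrt{\Lambda(a',b')}\big)\ \text{inner calls}.
$$
Proposition 1 removes the factor $2^j$. Multiplying by the number of steps gives the stated counts.

Finally, compare the algorithm with the process in which every failed reduction is replaced by the exact minimizer. The step count above applies to that process. For large $C_6$, the two processes coincide with probability at least $3/4$. Feasibility, monotonicity of $F(z)$ and the cost bounds hold regardless of failures. ∎

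**Theorem 4 (upper bound).** Let $1\le K\le\min\{N_x,N_y\}$ be integers. Put $\gamma=(p-1)/2$ if $p\le3$, and $\gamma=3(p-1)/2$ if $p\ge4$. If $\varepsilon\ge\mathcal E_\gamma$, then a randomized method finds a point with gap at most $\varepsilon$ with probability at least $2/3$. It makes $\tilde O(N_x)$ outer calls, $\tilde O(N_y)$ inner calls and $\tilde O(K)$ tensor calls.

*Proof.* We halve the gap bound $\Delta$ from $\Delta_0$ down to $\varepsilon$. Each stage uses Theorem 3 with $a=A/\Delta$, $b=B/\Delta$ and
$$
k=\min\Big\{K,\ \max\big\{1,\big\lfloor(B/A)^{2/(3(p-\nu))}\big\rfloor\big\}\Big\}.
$$
Since $\Delta\ge\mathcal E_\gamma$, we have
$$
a^{2/(1+3\nu)}\le N_x,\qquad a+a^\vartheta b^{1-\vartheta}\le N_y^2,\qquad b\le N_y^{(3p+1)/2-\gamma}K^\gamma.
$$
It remains to show that $k^2\Lambda(a',b')\le CN_y^2$. Direct substitution gives
$$
\frac{b'}{a'}=\frac BA\,k^{-3(p-\nu)/2},\qquad k^2a'^{\,\vartheta}b'^{\,1-\vartheta}=a^\vartheta b^{1-\vartheta}.
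$$
If $k=1$, then $k^2a'=a$. If $k>1$, then $a'\le b'$, and so $k^2a'\le a^\vartheta b^{1-\vartheta}$. In both cases $k^2a'\le N_y^2$.

If $k<K$, then $b'\le Ca'$, and hence $\Lambda(a',b')\le C(1+a')$. If $k=K$, the bound on $b$ gives $k^2b'^{\,2/(p+1)}\le N_y^2$ for $p\le3$, and $k^2b'\le N_y^2$ for $p\ge4$. This proves the required inequality.

Repeating each stage logarithmically many times makes the total failure probability at most $1/6$. We abort if any of the three counts exceeds $18$ times the bound on its expectation. This adds at most $1/6$ to the failure probability. ∎

### 4.3. Lower bound

The hard function is a smoothed maximum of shifted pieces, as in [17]. Each piece contains a chain, whose coordinates may alternate between the two blocks as in [18]. Randomized methods are handled by a Krylov subspace argument of the kind used in [19].

**Proposition 4.** Let $N\ge1$ be an integer, $0<\eta\le N$, and $R=C_7\sqrt\eta\,N$. Let $Q_x,Q_y$ be the balls of radius $R$ centered at the origin. Consider a randomized method whose total number of calls is bounded independently of the dimensions. Suppose it obeys one of the following restrictions:

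- **(X)** it makes at most $N$ outer calls;
- **(Y)** it makes at most $N$ inner calls and at most $\eta$ tensor calls;
- **(XY)** it makes at most $N$ inner and tensor calls together.

For sufficiently large $m,n$ there is a convex function $f$ on which the method's error is at least $\eta/2$ with probability at least $0.9$. All derivatives of $f$ of orders $1,\dots,r$, where $r=\max\{4,p+1\}$, are bounded by $C$. In case (X), $f$ does not depend on $y$. In case (Y), it does not depend on $x$.

*Proof.* **The function.** Put
$$
j=\big\lceil N/\lceil\eta\rceil\big\rceil,\qquad\ell=2j+1,\qquad\beta=\min\{1,\sqrt\eta\}.
$$
Let $k=1$ if $\eta<1$, and $k=2\lceil\eta\rceil$ otherwise. For $u\in\mathbb R^d$, with $u_{d+1}=0$, define
$$
q(u)=\sum_{i=1}^d(u_i-u_{i+1})^2,\qquad\phi(u)=\sqrt{1+q(u)}-\frac{\beta u_1}{\sqrt\ell}.
$$
The function $\phi$ is convex, and its derivatives of orders $1,\dots,r$ are bounded by $C$.

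Let $S(t)=\mathbb E\max_{s\le k}(t_s+\xi_s)$, where the $\xi_s$ are independent with density $\rho_0(\xi)\propto(1-\xi^2)^{2r}$ on $[-1,1]$. This function is convex and nondecreasing, and $\max_st_s\le S(t)\le\max_st_s+1$. Locally it does not depend on any coordinate that is more than $2$ below the maximum.

Its derivatives are bounded independently of $k$. Indeed, let $\rho$ be the product density. For $\|v\|\le1$ and $1\le i\le r$,
$$
|\nabla^iS(t)[v]^i|\le\mathbb E\,\big|\nabla^i\rho(\xi)[v]^i/\rho(\xi)\big|.
$$
Expand the ratio in products of the bounded-variance, mean-zero factors $\rho_0^{(l)}/\rho_0$. Products involving different sets of indices are orthogonal. The second moment is therefore at most $C\sum_{|\mathcal I|\le i}\prod_{s\in\mathcal I}v_s^2\le C$.

Assign the $d$ coordinates to the blocks as follows. In case (X) all belong to $x$. In case (Y) all belong to $y$. In case (XY) the odd coordinates belong to $x$ and the even ones to $y$. We call the coordinates of one block a *class*.

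Take $m,n\ge d^2$. Let $U_1,\dots,U_k$ be uniformly random isometric embeddings of $\mathbb R^d$ into $\mathbb R^m\times\mathbb R^n$ that respect this assignment and have mutually orthogonal ranges. Let $O_1,\dots,O_k$ be independent Haar orthogonal matrices that preserve the classes. Put $u^{(s)}=O_sU_s^\top z$ and
$$
f(z)=S\big(\phi(u^{(1)})-5,\ \dots,\ \phi(u^{(k)})-5k\big).
$$
This function is convex. The pieces depend on orthogonal groups of variables, so the chain rule bounds the derivatives of $f$ by $C$. Below, $d\to\infty$ with all other parameters fixed, and $o(1)$ is understood in probability.

**Values.** Suppose $u_{\ell+1}=o(1)$. Then $u_1\le\sqrt{\ell q(u)}+o(1)$, and so
$$
\phi(u)\ge\sqrt{1-\beta^2}-o(1).\tag{10}
$$
On the other hand, the vector $u_i=T(1-\frac{i-1}{4\ell})_+$ has $q(u)=T^2/(4\ell)$ and $\|u\|\le2\sqrt\ell\,T$.

- For $\eta\ge1$, take $T=14k\sqrt\ell$. Then $\phi(u)\le-6k$. Using this vector in every piece gives $\min f\le-6k$.
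- For $\eta<1$, take $T=4\sqrt{\eta\ell}$. Then $\phi(u)\le1+q(u)/2-4\eta=1-2\eta$, so $\min f\le-4-2\eta$.

In both cases the point used has norm at most $C_7\sqrt\eta N$ for large $C_7$. Consequently, if (10) holds for at least one piece at the output, the error is at least $\eta-o(1)$.

**Information.** Call an oracle call *counted* if it is an outer call in case (X), an inner call in case (Y), or an inner or tensor call in case (XY).

We run the method against a modified oracle. This oracle keeps a current index $s$, initially $1$, and answers as if the pieces after $s$ were absent. It increases $s$ when a counted call arrives and the current piece has already answered $j$ of them. In case (Y) it also increases $s$ after every tensor call. There are at most $\lceil\eta\rceil-1+\lfloor\eta\rfloor$ increases, so $s\le k$.

We claim that at every query, and at the output,
$$
u^{(s)}_{\ell+1}=o(1),\qquad\|u^{(s')}\|=o(1)\quad\text{for all }s'>s.\tag{11}
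$$
For the analysis we reveal $U_1,\dots,U_s$ and $O_1,\dots,O_{s-1}$. Given the past, the later embeddings are uniform in the orthogonal complement of the revealed ones. Thus $\mathbb E\|u^{(s')}\|^2=O(R^2/d)$, which proves the second part of (11).

For the first part, we expose $O_s$ gradually. We maintain a subspace $V\subset\mathbb R^d$, a direct sum of subspaces of the classes, on which $O_s^{-1}$ has been revealed. Initially $V=\operatorname{span}\{\mathbf e_1\}$. Conditionally on the revealed data, $O_s$ remains Haar subject to its revealed values.

At a query, in each class, the component of $U_s^\top z$ orthogonal to $O_s^{-1}V$ is mapped to a uniformly random direction orthogonal to $V$. We generate this direction by projecting a fresh standard Gaussian vector $g$ supported on that class, and we add it to $V$. Now $u=u^{(s)}$ lies in $V$ and is known, and so is the function value.

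Let $\mathcal A$ be the adjacency matrix of the path on $d$ vertices. Then
$$
\nabla q(u)=2(2u-u_1\mathbf e_1-\mathcal Au).
$$
To answer a gradient call in one block, it suffices to add that block's part of $\mathcal Au$ to $V$ and reveal its preimage. In case (XY), the Hessian of $q$ in the even coordinates is $4I$. The same information therefore determines all inner derivatives of the current piece. In case (Y), a tensor call is answered by revealing $O_s$, after which $s$ increases.

Let $\mathcal G$ be the span of the vectors $\mathcal A^ig$. Here $g$ ranges over the Gaussian vectors reserved for the current piece, and $i$ is at most the total number of calls. Induction shows that after $l$ counted calls to this piece,
$$
V\subset\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_{2l+1}\}+\mathcal G.
$$
In case (XY), an outer call does not enlarge the first summand, because $\mathcal A$ maps $\mathbf e_2,\mathbf e_4,\dots,\mathbf e_{2l}$ into it. In the other two cases, uncounted gradient calls return only a value and zero derivatives.

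The number of vectors $d^{-1/2}\mathcal A^ig$ is fixed, and their first $\ell+1$ coordinates tend to zero. By the law of large numbers, their Gram matrix converges to a block-diagonal matrix. Each block is a positive multiple of a moment matrix of the arcsine law, the limiting spectral distribution of $\mathcal A$, and is nonsingular. Hence the first $\ell+1$ coordinates are $o(1)$ uniformly over the unit vectors of $\mathcal G$.

Write $u=u'+u''$ with $u'\in\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_\ell\}$ and $u''\in\mathcal G$. Then $\|u''\|\le(1+o(1))\|u\|$, and $u_{\ell+1}=u''_{\ell+1}=o(1)$. This proves (11).

By (10) and (11), the current shifted piece is at least $-5s-o(1)$. Every later shifted piece is at most $1-5(s+1)+o(1)$. With probability tending to one, the later pieces therefore do not affect $f$ near any query, and the modified oracle agrees with the true one. The output then has error at least $\eta-o(1)$. Averaging over the random matrices yields a fixed function with the required property. ∎

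**Theorem 5 (lower bound).** Let $1\le K\le\min\{N_x,N_y\}$. For every randomized method with these three budgets and all sufficiently large $m,n$, there is a problem satisfying assumptions 1–3, with $\Delta_0\le C(A+B)$, on which the error is at least $c\,\mathcal E_{(p-1)/2}$ with probability at least $0.9$.

*Proof.* Take $F(x,y)=\kappa f(2Rx/R_x,\,2Ry/R_y)$ on balls of diameters $R_x$ and $R_y$.

The error of the linear model of $f$ at a step $h$ is at most $C\min\{\|h\|,\|h\|^2\}$. The second difference of its Hessian at a step $v$ is at most $C\min\{1,\|v\|^2\}$. Together with the bound on derivatives of order $r$, this shows that assumption 2 holds provided
$$
\kappa\min\{R^{1+\nu},R^2\}\le cA\qquad\text{and}\qquad\kappa R^{p+1}\le cB.
$$
The first condition is unnecessary in case (Y), and the second in case (X).

The initial gap of $f$ is at most $C\min\{R,R^2\}$. For $R\ge1$ this follows from the gradient bound. For $R<1$ it follows from $\phi\ge1-\beta R$ and $\beta\le R$. So $\Delta_0\le C(A+B)$.

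The error is at least $c\kappa R^2/N^2$. We take the largest admissible $\kappa$ and consider the three cases.

*Case (X).* With $N=\eta=N_x$, the error is at least $cA/N_x^{(1+3\nu)/2}$.

*Case (Y).* With $N=N_y$ and $\eta=K$, the error is at least
$$
\frac{cBR^{1-p}}{N_y^2}\ge\frac{cB}{K^{(p-1)/2}N_y^{p+1}}.
$$
This is the third term of $\mathcal E_{(p-1)/2}$.

*Case (XY).* With $N=2N_y$, every $R\in(0,N^{3/2}]$ is available, and the error is at least
$$
\frac c{N^2}\min\big\{A\max\{1,R^{1-\nu}\},\ BR^{1-p}\big\}.
$$
If $B<A$, a small $R$ gives $cA/N^2$, which dominates the second term of (2). If $B\ge A$, put $R_*=(B/A)^{1/(p-\nu)}\ge1$. When $R_*\le N^{3/2}$, the choice $R=R_*$ gives $cA^\vartheta B^{1-\vartheta}/N^2$, which again dominates the second term. When $R_*>N^{3/2}$, we have
$$
A^\vartheta B^{1-\vartheta}N^{-2}=BR_*^{1-p}N^{-2}\le BN^{-(3p+1)/2},
$$
and the second term is dominated by the third.

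The largest of the three bounds is at least $c\,\mathcal E_{(p-1)/2}$. ∎

**Remark 1 (the geometric-mean law).** Let
$$
P_x=(A/\varepsilon)^{2/(1+3\nu)},\qquad P_y=(B/\varepsilon)^{2/(3p+1)}
$$
be the complexities of the two groups taken separately, and suppose $1\le P_y\le P_x$. For every admissible $p$, Theorems 4 and 5 show that the least number of inner and tensor calls together is, up to logarithms,
$$
P_y+P_x^{(1+3\nu)/4}+P_x^{\varkappa}P_y^{1-\varkappa},\qquad\varkappa=\frac{(1+3\nu)(p-1)}{4(p-\nu)}.
$$
This is achieved with $\tilde O(P_x)$ outer calls and $\tilde O(P_y)$ tensor calls. Additional outer calls do not reduce it.

For $\nu=1$ we have $\varkappa=1$, and the expression is of order $P_x+P_y$. For $\nu=0$ and $p=3$ it is $P_y+P_x^{1/4}+P_x^{1/6}P_y^{5/6}$. For instance, when $P_x=P_y^3$, the geometric mean equals $P_y^{4/3}$. This is polynomially larger than $P_y$ and polynomially smaller than $P_x$.

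**Remark 2 (comparison with the nested method).** Let $\nu=1$ and $p\le3$, and assume
$$
F(z)-F^*\ge\tfrac{\mu_x}2\|x-x^*\|^2+\tfrac{\mu_y}2\|y-y^*\|^2\quad\text{on }Q.
$$
This follows from joint strong convexity, the assumption of [4]. Strong convexity in each group separately does not imply it, as $\|x-y\|^2$ shows.

At gap $\Delta$, intersect the feasible sets with balls of radii $\sqrt{2\Delta/\mu_x}$ and $\sqrt{2\Delta/\mu_y}$ around the current point. The normalized parameters then satisfy $a\le8M/\mu_x$ and $b\le8LR_y^{p-1}/\mu_y$. Restarting Theorem 2 solves the problem with
$$
\tilde O\Big(1+\sqrt{\frac M{\mu_x}}\Big)\ \text{outer calls},\qquad\tilde O\Big(1+\sqrt{\frac M{\mu_x}}+\Big(\frac{LR_y^{p-1}}{\mu_y}\Big)^{\frac1{p+1}}\Big)\ \text{inner calls},
$$
and $\tilde O(1)$ Hessians. For $p=3$, the bound of [1] on the number of Hessians is the product of the two nonconstant terms in the second expression.

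**Remark 3 (comparison with single-group bounds).** For $p=2$, the third term of (2) is $B/(K^{1/2}N_y^3)$, which is the single-group rate of [12]. Thus the outer group does not change the exchange rate between inner gradients and Hessians, even when it is nonsmooth. Unlike the first-order bound of [4], no term of (2) involves the norm of the inner Hessian.

## 5. Conclusion

For $1<p\le3$, every $\nu\in[0,1]$ and all budgets $K\le\min\{N_x,N_y\}$, we have determined the complexity of the mixed oracle for problem (1) up to logarithms. For $p\ge4$ we have determined the optimal numbers of outer and inner calls in the range of Remark 1. The geometric mean arises in the upper bound from the curvature estimate (9). In the lower bound it arises from a chain that alternates between the two groups.

Several questions remain open here. For $p\ge4$, our bounds can differ in their dependence on $K$ when $K$ is much smaller than both $N_y$ and $(B/A)^{2/(3(p-\nu))}$. We have not treated budgets with more tensors than outer gradients, and we have not optimized the logarithmic factors. Our method is randomized, and we do not know whether a deterministic one attains (2) for $\nu<1$. Finally, the lower bound requires large dimensions, so it does not cover the regime in which cutting-plane methods become competitive.

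## References

1. P. A. Ostroukhov. Tensor methods inside mixed oracle for min-min problems. *Computer Research and Modeling* 14(2), 377–398, 2022.
2. E. Gladin, M. Alkousa, A. Gasnikov. Solving convex min-min problems with smoothness and strong convexity in one group of variables and low dimension in the other. *Automation and Remote Control* 82(10), 1679–1691, 2021.
3. E. Gladin, A. Sadiev, A. Gasnikov, P. Dvurechensky, A. Beznosikov, M. Alkousa. Solving smooth min-min and min-max problems by mixed oracle algorithms. *MOTOR*, 19–40, 2021.
4. D. Kovalev, A. Gasnikov, G. Malinovsky. Optimal algorithm for min-min strongly convex optimization. arXiv:2212.14439.
5. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
6. Yu. Nesterov. Universal gradient methods for convex optimization problems. *Mathematical Programming* 152, 2015.
7. Yu. Nesterov. Implementable tensor methods in unconstrained convex optimization. *Mathematical Programming* 186, 2021.
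8. Yu. Nesterov. Superfast second-order methods for unconstrained convex optimization. *Journal of Optimization Theory and Applications* 191, 2021.
9. A. Gasnikov et al. Near optimal methods for minimizing convex functions with Lipschitz $p$-th derivatives. *COLT*, 2019.
10. Y. Arjevani, O. Shamir, R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Mathematical Programming* 178, 2019.
11. N. Doikov, E. M. Chayti, M. Jaggi. Second-order optimization with lazy Hessians. *ICML*, 2023.
12. X. Zhang, L. Chen, C. Liu, J. Zhang. Near-optimal convex optimization with lazy second-order oracles. arXiv:2610.03222.
13. O. Fercoq, P. Richtárik. Accelerated, parallel, and proximal coordinate descent. *SIAM Journal on Optimization* 25, 2015.
14. Z. Allen-Zhu, Z. Qu, P. Richtárik, Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. *ICML*, 2016.
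15. H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.
16. R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization* 23, 2013.
17. C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity* 31, 2015.
18. Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
19. S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.
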